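# A Threshold at Density Ratio Two for Joint Reweighting in Noiseless Kernel Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Robust Domain Adaptation (DRDA), proposed by Awad and Atia, chooses the source weights together with the predictor, on the grounds that fixing the weights first is suboptimal. We study how large the advantage can be. The task is to estimate the mean, under a known target distribution, of a function in the unit ball of a reproducing kernel Hilbert space with bounded kernel. Labels are noiseless, and the unknown source has density ratio at most $B$.

The answer changes at $B=2$. Consider the Gaussian kernel on a sphere of suitable dimension, polynomial in $1/\epsilon$. For $1<B<2$, unpenalized joint optimization reaches error $\epsilon$ with $O(\log(1/\epsilon))$ samples, whereas every label-independent weighting needs $\Omega(\epsilon^{-2}/\log(1/\epsilon))$. For $B>2$, every estimator needs that many.

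For $B\ge2$, no kernel and no target permit more than a quadratic gain, up to logarithms. Kernel mean matching with unconstrained signed weights and $\tilde O(Bn^2)$ samples matches any $n$-sample estimator up to a constant factor in the error. The exponent 2 is attained at $B=2$.

## I. Introduction

A model trained in one domain is often used in another, where the inputs follow a different distribution. Instance weighting corrects for this by making the source sample resemble the target. In Kernel Mean Matching (KMM) [2], the weights minimize the Maximum Mean Discrepancy (MMD) and do not depend on the labels.

Awad and Atia [1] combine this idea with MMD ambiguity sets [3] and obtain a guarantee of order $n^{-1/2}$ in the source sample size. They describe a *two-step* method, which computes the weights first, and a *joint* method, which optimizes the weights and the predictor together. Following [4], they argue that the first is suboptimal, and they support this by experiments. We ask how much can be gained by letting the labels influence the weights.

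If the sample points are fixed before the worst-case function is chosen, almost nothing can be gained. Linear estimators are then optimal without noise [5] and nearly optimal with Gaussian noise [6]. As Hirshberg, Maleki and Zubizarreta [7] point out, such results are pessimistic for a random sample, because they let the function depend on the sample.

Upper bounds for kernel weighting are given in [7, 8, 9]. Minimax lower bounds are known for noisy regression under least favorable covariate shifts [10] and for MMD-bounded shifts with contamination [11]. These do not compare weighting with arbitrary estimators for a given kernel and target.

The closest result we know is due to Gollakota, Klivans and Kothari [12]. They show that testable agnostic learning requires uniform convergence, up to a quadratic change in sample size. We borrow the device of hiding a long random list of points in the source distribution. In their model, however, labels can be assigned freely. Here all labels are exact values of one function, so changing it on the list also changes it elsewhere, and there is no noise to conceal this. Related models with inserted data are studied in [13, 14].

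Our contributions, all for noiseless labels and a known target, are the following.

1. For the Gaussian kernel in high dimension, we show that joint optimization is exponentially more sample-efficient than every two-step method when $1<B<2$. When $B>2$, no estimator improves the rate $n^{-1/2}$ by more than a factor of order $\sqrt{\log n}$ (Theorem 2).
2. For every bounded kernel, every target and every $B\ge2$, we prove a lower bound for all estimators (Theorem 4). It implies that signed KMM loses at most quadratically in sample size, up to logarithms. The same holds for regression by any interpolant in the unit ball (Theorem 6).
3. We show that the affine kernel exhibits a quadratic gap at $B=2$ (Theorem 7).

## II. Background

### A. Notation

Let $\mathcal X$ be a Borel subset of $\mathbb R^d$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal X$, with kernel $k$ and measurable feature map $\phi$ satisfying $\|\phi(x)\|\le1$. The source and target distributions are $P_s$ and $P_t$, and $\mathbb E_t$ is expectation under $P_t$. We put $\mu=\mathbb E_t\phi$.

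We write $\preceq$ for the positive semidefinite order and $\mathrm{Id}$ for the identity. Normalizing the zero vector gives zero. The letters $c,C$ denote positive constants.

### B. Domain Adaptation (DA)

As in [1], the density ratio is bounded. We call $P_s$ *$B$-admissible* if $dP_t/dP_s\le B$. Equivalently, for some distribution $R$,
$$P_s=B^{-1}P_t+(1-B^{-1})R.\tag{1}$$

We observe i.i.d. points $x_1,\dots,x_n\sim P_s$ with labels $y_i=g(x_i)$, and estimate
$$T=\mathbb E_t g=\langle g,\mu\rangle .$$
If $g$ is a loss function in $\mathcal H$, as assumed in [1], then $T$ is the target risk. If $g$ is the labeling function, then $T$ is the best constant predictor for the squared loss.

The *error* of an estimator $\hat T$ is the supremum of $\mathbb E|\hat T-T|$ over $\|g\|\le1$ and all $B$-admissible sources. Estimators may be randomized and may use $P_t$ and $B$. Let $\mathcal E_{\rm all}(n,B)$ be the infimum of the error over all estimators.

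### C. Two-Step and Joint Estimators

A **two-step estimator** has the form $\hat T=\sum_i\hat w_iy_i$, with real weights computed without the labels. Let $\mathcal E_{\rm two}(n,B)$ be the infimum of the error over this class.

**Signed KMM** chooses $\hat w\in\mathbb R^n$ to attain
$$\Delta_n=\min_{w\in\mathbb R^n}\Big\|\mu-\sum_iw_i\phi(x_i)\Big\|.$$
Thus $\Delta_n$ is the MMD between the weighted sample and the target, and $|\hat T-T|\le\Delta_n$ for all $\|g\|\le1$. Comparison with the true importance weights gives $\mathbb E\Delta_n\le\sqrt{B/n}$.

For $B<2$, put $B'=(B+2)/2$. The **joint estimator** is a minimizer $\hat h$ of
$$\min_{h\in\mathbb R,\;w}\ \frac1n\sum_iw_i(h-y_i)^2\quad\text{s.t.}\quad w_i\in[0,B'],\quad\sum_iw_i=n.\tag{2}$$
This is the DRDA program with constant hypotheses, weight cap $B'$, exact normalization and both penalties set to zero. It is also a form of Rousseeuw's least trimmed squares [15].

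## III. The Threshold for the Gaussian Kernel

In this section $\mathcal X$ is the unit sphere of $\mathbb R^d$, $P_t$ is uniform, and $k(x,x')=e^{-\|x-x'\|^2/2}$. The expansion $k=e^{-1}\sum_j\langle x,x'\rangle^j/j!$ gives
$$\|a+\langle\theta,x\rangle+x^\top Hx\|_{\mathcal H}^2\le e\,(a^2+\|\theta\|^2+2\|H\|_F^2).\tag{3}$$
We also use the standard bound $\mathbb E_te^{\langle v,x\rangle}\le e^{\|v\|^2/(2d)}$.

We first construct sources whose samples do not reveal how much of their mass comes from $P_t$. The method is Chebyshev moment matching, as used by Wu and Yang [16]. For a probability measure $\pi$ on $[0,\infty)$ and $r\ge1$, let
$$a_r(\pi)=\int e^{-\lambda}\lambda^{r-1}/r!\ d\pi(\lambda).$$

**Lemma 1.** *Fix $q\in(0,1)$. For large $n$, there are probability measures $\pi_0,\pi_1$ on $\{0\}\cup[c_q/\log n,\log n]$ with $\pi_0\{0\}=0$, $\pi_1\{0\}=q$ and $\sum_r|a_r(\pi_0)-a_r(\pi_1)|\le n^{-2}$.*

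*Proof.* Put $l=\lceil2\log n\rceil$, $\Lambda=l/20$ and $\lambda_0=\kappa\Lambda/l^2$, where $\kappa\in(0,1)$ satisfies $\cosh(4\sqrt\kappa)\le1/q$. Take the $l+1$ extremal points of the degree-$l$ Chebyshev polynomial of $[\lambda_0,\Lambda]$.

Lagrange interpolation gives a signed measure $\tau=\tau^+-\tau^-$ on these points with $\int f\,d\tau=f(0)$ for all polynomials of degree at most $l$. Its weights alternate in sign. Hence its total variation equals the absolute value of the Chebyshev polynomial at 0, which is
$$\cosh\Big(l\log\frac{1+\sqrt\kappa/l}{1-\sqrt\kappa/l}\Big)\le\cosh(4\sqrt\kappa)\le1/q.$$
Let $b=1-q\tau^+(\mathbb R)\ge0$, and set
$$\pi_0=q\tau^++b\delta_\Lambda,\qquad\pi_1=q\delta_0+q\tau^-+b\delta_\Lambda.$$
These probability measures have equal moments up to degree $l$. Expanding $e^{-\lambda}$ gives
$$\sum_r|a_r(\pi_0)-a_r(\pi_1)|\le2\sum_{j>l}\frac{(2\Lambda)^j}{j!}\le2\sum_{j>l}(e/10)^j\le n^{-2}.\qquad\square$$

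**Random sources.** Let $\pi$ be a mixture of $\pi_0$ and $\pi_1$. Draw a Poisson process of pairs $(z,\lambda_z)$ with intensity $2nP_t(dz)\lambda^{-1}\pi(d\lambda)$ on $\lambda>0$. Let $Z$ be its set of locations, called atoms, and put
$$\nu=2n\,\pi\{0\}P_t+\sum_{z\in Z}\lambda_z\delta_z.$$
Then $\mathbb E|Z|=O(n\log n)$. By Bernstein's inequality, for fixed $\eta>0$ the mass of $\nu$ lies in $2n(1\pm\eta)$, except with probability $e^{-cn/\log n}$.

Now draw a Poisson sample with intensity $\nu$. The marking theorem for Poisson processes gives two properties.

- **(P1)** The points of multiplicity $r=1,2,\dots$ form independent Poisson processes with intensities $2na_r(\pi)P_t$. Hence changing $\pi$ changes the law of the sample by at most $2/n$ in total variation.
- **(P2)** Given the sample, repeated points are atoms, and each remaining point is independently a non-atom with probability $\pi\{0\}/a_1(\pi)$. The unobserved atoms form an independent Poisson process with uniform locations.

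We apply an $n$-sample estimator to $n$ randomly chosen members of the Poisson sample, returning 0 if there are too few. Given $\nu$ and a sufficient sample size, these members are i.i.d. from the normalization of $\nu$.

**Theorem 2.** *In the setting of this section, the following hold with constants depending only on $B$.*

*(i) If $1\le B<2$, the joint estimator has error at most $Cd^{-1/2}+2e^{-cn}$, for all $n\ge1$ and $d\ge2$.*

*(ii) If $B>1$, $n$ is large and $n^6\le d\le e^{\sqrt n}$, then $\mathcal E_{\rm two}(n,B)\ge c/\sqrt{n\log n}$.*

*(iii) If $B>2$, $n$ is large and $n^6\le d\le e^{\sqrt n}$, then $\mathcal E_{\rm all}(n,B)\ge c/\sqrt{n\log n}$.*

*Proof.* **(i)** This is the classical breakdown argument. Let $I$ index the points drawn from the component $P_t$ in (1). Except with probability $e^{-cn}$, we have $|I|\ge n/B'$. Uniform weights on $I$ are then feasible, so the optimum of (2) is at most
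$$s^2=|I|^{-1}\sum_{i\in I}(y_i-T)^2.$$
Every feasible $w$ has $\frac1n\sum_Iw_i\ge1-B'(1-1/B')=2-B'$. For the optimal $w$,
$$(2-B')(\hat h-T)^2\le\frac2n\sum_Iw_i(\hat h-y_i)^2+\frac2n\sum_Iw_i(y_i-T)^2\le6s^2.$$
Since $\|\phi(x)-\phi(x')\|\le\|x-x'\|$, the function $g$ is 1-Lipschitz. The Poincaré inequality on the sphere gives $\mathbb E[s^2\mid I]\le1/(d-1)$. On the exceptional event, $|\hat h-T|\le2$.

**(ii)** Suppose a two-step estimator has error $\epsilon\le(n\log n)^{-1/2}$. By linearity, its expected error on any $g\in\mathcal H$ is at most $\epsilon\|g\|$.

Fix $1/B<q_1<q_2<q_3=q<1$. For $j=1,2,3$, let $\mathbb E_j$ refer to the random source whose mixture $\pi^{(j)}$ has mass $q_j$ at 0. For small $\eta$, the source is admissible on the event $\mathcal A$ that $\nu$ has mass in $2n(1\pm\eta)$.

Let $X$ denote the unlabeled Poisson sample together with the estimator's randomness. Write $\hat w_x$ for the total weight of a distinct point $x$. Testing on $g=\langle\gamma,\cdot\rangle$ with $\gamma\sim N(0,\mathrm{Id}/d)$ and using (3) gives
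$$\mathbb E_j\Big[\Big\|\sum_x\hat w_xx\Big\|;\mathcal A\Big]=O(\epsilon\sqrt d).$$

Let $G$ be the event, determined by $X$, that:

- the sample size lies in $[n,3n]$;
- distinct sample points satisfy $|\langle x,x'\rangle|\le\xi:=C\sqrt{\log n/d}$;
- $\|\hat w\|_2\le\sqrt d$.

The first two conditions hold with probability $1-o(1)$ and make the Gram matrix of the distinct points at least $\mathrm{Id}/2$. The last display then shows that $G$ has probability $1-o(1)$.

We now choose a function that nearly vanishes on the atoms:
$$g=1-\langle\theta,\cdot\rangle,\qquad\theta=\sum_{z\in Z}\Big(1-\sum_{z'\in Z\setminus\{z\}}\langle z,z'\rangle\Big)z.$$
Its target mean is 1. Also $\mathbb E_j\|\theta\|^2=n^{O(1)}$ and
$$\mathbb E_j\|\theta\|\le(\mathbb E_j|Z|)^{1/2}+\mathbb E_j|Z|^2/\sqrt d=O(\sqrt{n\log n}).$$
On $G$ we have $|\hat T|\le\sqrt{3nd}\,(1+\|\theta\|)$. Since $d\le e^{\sqrt n}$, the Cauchy–Schwarz inequality shows that $G\setminus\mathcal A$ contributes $o(1)$ to the expected error. Thus
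$$\mathbb E_j[|\hat T-1|;G]\le C\epsilon\sqrt{n\log n}+o(1).\tag{4}$$

Let $A$ be the set of observed atoms and $x$ a sample point. Expand $\langle\theta,x\rangle$ on $G$. By (P2), the terms involving unobserved atoms have total conditional mean $O(n^2\log n/d)$. The observed terms $\langle z,z'\rangle\langle z,x\rangle$ with $z\ne x$ sum to $O(n^2\xi^2)$. If $x\in A$, the terms with $z=x$ in the double sum cancel $\sum_{z'\in A\setminus\{x\}}\langle z',x\rangle$. Therefore
$$\mathbb E_j[g(x)\mid X,A]=\mathbf 1_{x\notin A}\Big(1-\sum_{z\in A}\langle z,x\rangle\Big)+O(n^2\xi^2).$$
Put $p_j=q_j/a_1(\pi^{(j)})$. Averaging over $A$ by (P2), and using $\sqrt{nd}\,n^2\xi^2=o(1)$, gives
$$\mathbb E_j[\hat T\mid X]=p_jU(X)+p_j^2V(X)+o(1)\quad\text{uniformly on }G,$$
where $U$ and $V$ do not depend on $j$.

By Lemma 1, the $p_j\in(0,1]$ are separated by a constant. Hence there are bounded $b_j$ with $\sum b_j=1$ and $\sum b_jp_j=\sum b_jp_j^2=0$. On $G$, it follows that
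$$\sum_j|b_j|\,\big|\mathbb E_j[\hat T\mid X]-1\big|\ge1-o(1).$$
Integrate this against the minimum of the three laws of $X$, which gives $G$ mass $1-o(1)$ by (P1). Jensen's inequality and (4) yield $\epsilon\sqrt{n\log n}\ge c$.

**(iii)** Fix $q\in(2/B,1)$. Generate independent measures $\nu_0,\nu_1$ from $\pi_0,\pi_1$, and draw a Poisson sample from their sum. The normalized sum is admissible with probability $1-o(1)$.

Let $Z_0$ be the atoms of $\nu_0$. For a sign $s$ and an independent $\gamma\sim N(0,\mathrm{Id}/d)$, put
$$g=s\Big(1-2\sum_{z\in Z_0}\langle z,\cdot\rangle^2\Big)+\sqrt n\,\langle\gamma,\cdot\rangle.$$
With probability $1-o(1)$, the sample has size $O(n)$, $|Z_0|=O(n\log n)$, $\|\gamma\|\le2$, and all distinct points in the sample or in $Z_0$ have inner products at most $\xi$ in absolute value. Then $\|g\|\le C\sqrt{n\log n}$ by (3), and $T=s(1-2|Z_0|/d)=s(1-o(1))$.

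Up to $O(n\log^2n/d)$, the first term of $g$ equals $s$ on points from $\nu_1$ and $-s$ on points from $\nu_0$. On the distinct sample points, the second term is Gaussian with covariance at least $\frac n{2d}\mathrm{Id}$. Discarding the $O(n\log^2n/d)$ terms therefore costs $O(n^2\log^4n/d)=o(1)$ in conditional Kullback–Leibler (KL) divergence.

Once they are discarded, reversing $s$ only exchanges the samples from $\nu_0$ and $\nu_1$. By (P1), the two signs give data laws within $o(1)$ in total variation. However, an estimator with error $\epsilon$, applied to $g/(C\sqrt{n\log n})$, recovers $s$ with failure probability at most $2C\epsilon\sqrt{n\log n}+o(1)$. This must be at least $1/2-o(1)$. $\square$

To express the theorem in sample sizes, take $N=\lfloor c\epsilon^{-2}/\log(1/\epsilon)\rfloor$ and $d=N^6$. For $1<B<2$, no two-step estimator reaches error $\epsilon$ with $N$ samples, while the joint estimator needs only $O(\log(1/\epsilon))$. For $B>2$, no estimator reaches it with $N$ samples.

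## IV. Lower Bound for General Kernels

We return to an arbitrary kernel and target. We first change coordinates so that the normalized features of independent target points are nearly orthogonal. This is a regularized form of the normalization of Tyler [17] and Forster [18].

**Lemma 3.** *Let $a$ be a bounded measurable map from $\mathcal X$ to a separable Hilbert space, and let $m>0$. There are invertible operators $0\preceq W_\sigma\preceq\mathrm{Id}$, decreasing strongly to an operator $W$ as $\sigma\downarrow0$, such that*
$$m\,\mathbb E_t[u_\sigma\otimes u_\sigma]=\mathrm{Id}-W_\sigma,\qquad u_\sigma=\frac{W_\sigma^{1/2}a}{\sqrt{\sigma+\langle a,W_\sigma a\rangle}}.\tag{5}$$
*Moreover, $\operatorname{tr}(\mathrm{Id}-W)\le mP_t(a\ne0)$, and $u=W^{1/2}a/\|W^{1/2}a\|$ satisfies $\mathbb E_t[u\otimes u]\preceq\mathrm{Id}/m$.*

*Proof.* The map
$$V\mapsto\Big(\mathrm{Id}+m\,\mathbb E_t\frac{a\otimes a}{\sigma+\langle a,Va\rangle}\Big)^{-1}$$
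is increasing in $V\succeq0$ and in $\sigma$. For fixed $\sigma$, its values lie between a positive multiple of $\mathrm{Id}$ and $\mathrm{Id}$. Its iterates from $\mathrm{Id}$ therefore decrease strongly to an invertible $W_\sigma$, which is increasing in $\sigma$.

By dominated convergence, $W_\sigma$ is a fixed point. Inverting the fixed-point equation and conjugating by $W_\sigma^{1/2}$ gives (5). Taking traces and letting $\sigma\downarrow0$ gives the trace bound. Finally, $u_\sigma\to u$ wherever $u\neq0$, so Fatou's lemma gives the last claim. $\square$

From now on, $W_\sigma,W,u_\sigma,u$ come from Lemma 3 with
$$a=\phi,\qquad m=C_0n^2\log^2(2n),$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 4.** *For every $\chi\in\mathcal H$, every estimator of $\langle g,\chi\rangle$ from $n$ noiseless samples has worst-case expected absolute error at least $\|W^{1/2}\chi\|/10$ over $\|g\|\le1$ and 2-admissible sources.*

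*Proof.* Assume $\rho=\|W^{1/2}\chi\|>0$, and put $e=W^{1/2}\chi/\rho$. For $\theta\in\mathcal H$ write $\theta[x]=\langle\theta,u(x)\rangle$, so that $\mathbb E_t\theta[x]^2\le\|\theta\|^2/m$. The function $g=W^{1/2}\theta$ satisfies
$$\|g\|\le\|\theta\|,\qquad\langle g,\chi\rangle=\rho\langle\theta,e\rangle,\qquad g(x)=\|W^{1/2}\phi(x)\|\,\theta[x].$$

We will make $\theta\approx e/2$ indistinguishable from $\theta\approx-e/2$. Half of the source mass is placed on a hidden list, where small corrections reverse the contribution of $\pm e/2$. A Gaussian component of $\theta$ conceals the effect of these corrections at all other points.

**Step 1: corrections.** Let $J=\lceil\log_2(100n)\rceil$, $p_j=2^{-j}$ and $F_0=\{u\ne0\}$. Suppose that $0\le j<J$ and $P_t(F_j)\le p_j$. Define
$$S:\mathcal H\to\mathcal K_j=L_2(F_j,P_t),\qquad S\theta=\theta[\cdot].$$
Then $\|S\|^2\le1/m$, and the Hilbert–Schmidt norm satisfies $\|S\|_{HS}^2\le p_j$.

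Apply Lemma 3 again, to $x\mapsto\mathbf 1_{F_j}(x)Su(x)$ with parameter $m/16$, and call the limit operator $W'$. Put
$$A_j=W'^{1/2}S,\qquad b_j(x)=A_ju(x),\qquad\hat b_j=b_j/\|b_j\|.$$
The lemma gives
$$\mathbb E_t[\mathbf 1_{F_j}\,\hat b_j\otimes\hat b_j]\preceq16\,\mathrm{Id}/m.\tag{6}$$
Since $A_j$ is Hilbert–Schmidt, $(A_j\theta)(z)=\langle\theta,v_j(z)\rangle$ for some $v_j\in L_2(F_j;\mathcal H)$. Moreover,
$$\int_{F_j}\|u-v_j\|^2dP_t=\|(\mathrm{Id}-W'^{1/2})S\|_{HS}^2\le\frac{\operatorname{tr}(\mathrm{Id}-W')}m\le\frac{p_j}{16}.$$
Define
$$D_j=\Big\{z\in F_j:\ \|u(z)-v_j(z)\|\le\tfrac12,\ \ e[z]^2\le\tfrac4{mp_j}\Big\},\qquad F_{j+1}=F_j\setminus D_j.$$
Markov's inequality gives $P_t(F_{j+1})\le p_j/4+p_j/4=p_{j+1}$, so the construction continues.

For $z\in D_j$, put $\alpha(z)=e[z]/\langle v_j(z),u(z)\rangle$ and $\psi(z)=\alpha(z)v_j(z)$. Set both to zero outside $\bigcup_jD_j$. The denominator is at least $1/2$, and $\|v_j(z)\|\le3/2$. Hence
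$$\mathbb E_t\|\psi\|^2\le\frac9m,\qquad\mathbb E_t\alpha^2\le\frac4m,\qquad\alpha^2\le\frac{16}{mp_j}\ \text{ on }D_j.\tag{7}$$
By construction, $\psi(z)[z]=e[z]$ for $z\notin F_J$, and $\psi(z)[x]=\alpha(z)\,b_j(x)(z)$ for $z\in D_j$.

**Step 2: the two hypotheses.** Let $\kappa=10^{-4}$ and $M=\lfloor\kappa m\rfloor$. Draw two independent lists $Z_+,Z_-$, each of $M$ i.i.d. points from $P_t$. Independently, draw independent centered Gaussian vectors $\gamma_j\in\mathcal H$ with covariances $\kappa A_j^*A_j/(Jp_j)$. Put
$$\zeta=\sum_{z\in Z_-}\psi(z)-\sum_{z\in Z_+}\psi(z)+\sum_{j<J}\gamma_j.$$
Under hypothesis $s\in\{+,-\}$, take
$$\theta=se/2+\zeta,\qquad\text{source }=\tfrac12P_t+\tfrac12\mathrm{Unif}(Z_s).$$
By (7), $\mathbb E\|\zeta\|^2\le18M/m+\kappa\le19\kappa$. So $\|\zeta\|\le1/4$ with probability at least $0.96$, and in that case
$$\|g\|\le1,\qquad s\langle g,\chi\rangle\ge\rho/4.\tag{8}$$

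**Step 3: coupling.** Sampling list entries without replacement changes each data law by at most $n^2/M$ in total variation. After this change, $x_1,\dots,x_n$ are i.i.d. from $P_t$ under both hypotheses.

Let $(I_+,I_-)$ be a uniformly random partition of the indices, and let $x'_1,\dots,x'_n$ be a further independent target sample. Under hypothesis $s$, let $Z_s$ contain $(x_i)_{i\in I_s}$; these are the observations drawn from the list. Under hypothesis $-s$, let $Z_s$ contain $(x'_i)_{i\in I_s}$ instead. The remaining list entries are the same under both hypotheses.

The non-Gaussian parts of the two vectors $\theta$ then differ by
$$e-\sum_i\psi(x_i)+\sum_i\psi(x_i').$$
With probability at least $0.99$, no $x_i$ lies in $F_J$. In that case the value of this difference at $x_i$ is $\sum_j(t'_{ji}-t_{ji})$, where
$$t_{ji}=\sum_{l\ne i:\ x_l\in D_j}\alpha(x_l)\,b_j(x_i)(x_l),\qquad t'_{ji}=\sum_{l:\ x'_l\in D_j}\alpha(x'_l)\,b_j(x_i)(x'_l).$$

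**Step 4: representing the difference.** We claim that for each $j$ there are an event $G_j$ and a vector $\omega_j\in\mathcal K_j$, determined by the points, such that $\langle\omega_j,b_j(x_i)\rangle=t'_{ji}-t_{ji}$ for all $i$ on $G_j$, and
$$\Pr(G_j^c)\le\frac{320n^2}m,\qquad\mathbb E[\|\omega_j\|^2;G_j]\le\frac{Cn^2}{mp_j}.\tag{9}$$

Drop the index $j$, restrict $\alpha$ to $D$, and write $b_i=b(x_i)$. We may assume $q=P_t(D)>0$. Below, elements of $\mathcal K$ are evaluated only at conditionally independent points with laws absolutely continuous with respect to $P_t$. The choice of representatives is therefore immaterial.

Let $\Pi$ be a fixed orthogonal projection of rank at most $n$ in $\mathcal K$. For an orthonormal basis $(h_r)$ of its range, put $h_\Pi(z)=\sum_rh_r(z)h_r$. Then $\langle h_\Pi(z),f\rangle=f(z)$ for $f$ in that range. If $z_1,\dots,z_L$ are i.i.d. from $P_t(\cdot\mid D)$, then $\mathbb E[\alpha(z_l)h_\Pi(z_l)]=\Pi\alpha/q$. So (7) gives
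$$\mathbb E\Big\|\sum_l\alpha(z_l)h_\Pi(z_l)\Big\|^2\le\frac Lq\cdot\frac{16n}{mp}+\frac{L(L-1)}{q^2}\cdot\frac4m.\tag{10}$$
For $L\sim\mathrm{Bin}(n,q)$, the right side has mean at most $20n^2/(mp)$.

First apply (10) to the points $x'_l\in D$ and the projection onto the span of all the $b_i$. This gives $\omega'$ with $\langle\omega',b_i\rangle=t'_i$ for all $i$.

Next let $I=\{i:x_i\in D\}$, and let $\Pi$ project onto the span of $\{b_i:i\notin I\}$. Condition on $I$ and $(x_i)_{i\notin I}$, and apply (10) to $(x_i)_{i\in I}$. This gives $\omega^0$ in the range of $\Pi$ with $\langle\omega^0,b_i\rangle=t_i$ for $i\notin I$. Both $\omega'$ and $\omega^0$ have expected squared norm at most $20n^2/(mp)$.

It remains to treat $i\in I$. If $b_i=0$, then $t_i=0$ almost surely, so we omit such indices. Let $G$ be the event that
$$\sum_{i\in I}\|\Pi\hat b_i\|^2\le\frac14\qquad\text{and}\qquad\sum_{i,l\in I,\ i\ne l}\langle\hat b_i,\hat b_l\rangle^2\le\frac1{16}.$$
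By (6), each sum has expectation at most $16n^2/m$. This proves the probability bound in (9).

On $G$, the Gram matrix of the vectors $(\mathrm{Id}-\Pi)\hat b_i$, $i\in I$, is at least $\mathrm{Id}/2$. Put $\hat t_i=t_i/\|b_i\|$. The span of these vectors contains an $\omega^1$ with $\langle\omega^1,\hat b_i\rangle=\hat t_i-\langle\omega^0,\hat b_i\rangle$ for $i\in I$ and
$$\|\omega^1\|^2\le2\sum_I\big(\hat t_i-\langle\omega^0,\Pi\hat b_i\rangle\big)^2\le4\sum_I\hat t_i^2+\|\omega^0\|^2.$$
Given $x_i$, the quantity $\hat t_i$ is a sum of $n-1$ i.i.d. terms. By (6) and (7),
$$\mathbb E\sum_I\hat t_i^2\le\frac{16n^2}{mp}+n^3\,\mathbb E_t\big[\mathbf 1_D\langle\alpha,\hat b\rangle^2\big]\le\frac{16n^2}{mp}+\frac{64n^3}{m^2}\le\frac{80n^2}{mp}.$$
Since $\omega^1$ is orthogonal to $b_i$ for $i\notin I$, the vector $\omega=\omega'-\omega^0-\omega^1$ proves the claim.

**Step 5: indistinguishability.** Condition on all the points and the partition. The Gaussian vector $(\gamma_j[x_i])_i$ has covariance $\kappa/(Jp_j)$ times the Gram matrix of the $b_j(x_i)$. Shifting it by $(\langle\omega_j,b_j(x_i)\rangle)_i$ costs at most $Jp_j\|\omega_j\|^2/(2\kappa)$ in KL divergence, even if the Gram matrix is singular.

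These costs add over $j$. By (9) and Pinsker's inequality, the total variation distance between the two data laws is at most
$$\frac{2n^2}M+0.01+\frac{320Jn^2}m+C\sqrt{\frac{J^2n^2}m}\le0.1,$$
provided that $C_0$ is large enough.

Suppose an estimator has error $\epsilon$. By (8), its sign misidentifies each hypothesis with probability at most $0.04+4\epsilon/\rho$. The two probabilities sum to at least $0.9$, so $\epsilon\ge\rho/10$. $\square$

## V. Generalization Bound

We next show that the same operator $W$ bounds the error of label-independent methods from above. The next lemma is a leverage-score argument of the kind used by Bach [19].

We use the matrix Bernstein inequality of [20, Theorem 7.7.1]. Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le L$ and $\sum\mathbb EY_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+L/3$,
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)>t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$
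The bound extends to compact operators, by compression to increasing finite-dimensional subspaces that contain a top eigenvector of $V$.

**Lemma 5.** *Fix $\sigma>0$, and draw $N$ points from a $B$-admissible source. With probability at least $1-4(m+1)e^{-N/(10Bm)}$, every $f\in\mathcal H$ vanishing at these points satisfies $\|W_\sigma^{-1/2}f\|\le\sqrt2\|f\|$.*

*Proof.* Put $L=Bm/N$. The claim is vacuous unless $L\le1/10$. Let
$$H_i=\frac mN\frac{dP_t}{dP_s}(x_i)\,u_\sigma(x_i)\otimes u_\sigma(x_i),\qquad Y_i=\mathbb EH_i-H_i.$$
By (5), we have $\sum\mathbb EH_i=\mathrm{Id}-W_\sigma$, $\|Y_i\|\le L$ and $\sum\mathbb EY_i^2\preceq L(\mathrm{Id}-W_\sigma)$. Raising the top eigenvalue of the last operator gives a $V$ with $\|V\|=L$ and $\operatorname{tr}V\le L(m+1)$.

Thus $\sum Y_i\preceq\mathrm{Id}/2$ with the stated probability. If $f$ vanishes on the sample, then $\theta=W_\sigma^{-1/2}f$ has $H_i\theta=0$ for all $i$. Hence
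$$\|\theta\|^2-\|f\|^2=\langle\theta,(\mathrm{Id}-W_\sigma)\theta\rangle\le\|\theta\|^2/2.\qquad\square$$

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for every kernel and target as in Section II. Let $B\ge2$, $\delta\in(0,1)$ and*
$$N\ge CBn^2\log^2(2n)\log(2n/\delta).$$
*Draw $N$ points from any $B$-admissible source.*

*(i) Signed KMM satisfies $\mathbb E\Delta_N\le15\,\mathcal E_{\rm all}(n,B)+\delta$. In particular,*
$$\mathcal E_{\rm two}(N,B)\le15\,\mathcal E_{\rm all}(n,B)+\delta.$$

*(ii) Let $\epsilon>0$. Suppose some learner with $n$ noiseless samples achieves $\mathbb E\|\hat h-g\|_{L_2(P_t)}\le\epsilon$ for all $\|g\|\le1$ and all $B$-admissible sources. Then, with probability at least $1-\delta$, all $h,g$ in the unit ball that agree at the $N$ points satisfy $\mathbb E_t(h-g)^2\le(30\epsilon)^2$.*

*Proof.* The choice of $N$ makes the failure probability in Lemma 5 at most $\delta$. Every 2-admissible source is $B$-admissible, so Theorem 4 applies.

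(i) The distance $\Delta_N$ is the supremum of $\langle f,\mu\rangle$ over $\|f\|\le1$ vanishing on the sample, and $\Delta_N\le1$. Lemma 5 gives $\mathbb E\Delta_N\le\sqrt2\|W_\sigma^{1/2}\mu\|+\delta$. Let $\sigma\downarrow0$ and apply Theorem 4 with $\chi=\mu$.

(ii) Let $\iota:\mathcal H\to L_2(P_t)$ be the inclusion, which is compact. For a unit vector $f\in L_2(P_t)$, the number $\langle\hat h,f\rangle_{L_2}$ estimates $\langle g,\iota^*f\rangle$ with error at most $\epsilon$. Theorem 4 gives $\|W^{1/2}\iota^*\|\le10\epsilon$.

By compactness, $\|W_\sigma^{1/2}\iota^*\|\le10.5\epsilon$ for small $\sigma$. Lemma 5, applied to $h-g$, then gives $\|\iota(h-g)\|\le10.5\epsilon\cdot2\sqrt2\le30\epsilon$. $\square$

Thus, for $B\ge2$, an estimator that is accurate for each fixed function forces a small MMD radius, which controls all functions at once. Theorem 2 shows that part (i) fails for every $B\in(1,2)$, even if $n^2$ is replaced by any polynomial in $n$.

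If $\mu$ is replaced by the empirical embedding of $n_t$ target points, the bound in (i) increases by at most $n_t^{-1/2}$. This is because signed KMM is an orthogonal projection.

## VI. Sharpness at the Threshold

Finally, we show that the exponent in Theorem 6(i) cannot be lowered at $B=2$. The labels may form two clusters of equal size, so counting does not identify the target cluster. The small variations within that cluster, however, carry enough information to reject the other one.

**Theorem 7.** *Let $P_t$ be uniform on the unit sphere of $\mathbb R^d$, let $k(x,x')=(1+\langle x,x'\rangle)/2$, and let $n$ be large. Then*
$$\mathcal E_{\rm all}(n,2)\le\frac{C\log n}n\quad\text{for }d\ge n^2,$$
$$\mathcal E_{\rm two}(n,2)\ge\frac c{\sqrt{n\log n}}\quad\text{for }n^6\le d\le e^{\sqrt n}.$$

*Proof.* The proof of Theorem 2(ii) uses the kernel only through (3) for affine functions. That inequality also holds here, which gives the lower bound.

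For the upper bound, it suffices to use two samples $(x_i,y_i)$ and $(x'_j,y'_j)$, each of size $n$. Write $g=T+\langle\theta,\cdot\rangle$, where $\|\theta\|\le1$. For a large constant $K$, put
$$t=K\sqrt{n\log n},\qquad\xi=K\sqrt{\log n/d}.$$
Let $\mathcal V$ consist of the points $x'_j$ and the sums $\sum_{j:y'_j\in[a,b]}x'_j$ over all intervals $[a,b]$. It has $O(n^2)$ elements.

For $L\subseteq\{1,\dots,n\}$, put $\Sigma_L=\sum_{i\in L}x_i$. Call $L$ *plausible* if:

- $|L|\ge n/2-t$, and its labels lie in an interval of length $2\xi$;
- $\|\Sigma_L\|\le t$;
- $|\langle\Sigma_L,v\rangle|\le t\|v\|/\sqrt d$ for all $v\in\mathcal V$.

The estimator returns a label from a plausible set, or 0 if there is none.

Let $I,I'$ index the points of the two samples drawn from $P_t$ in (1). By sub-Gaussian tail bounds and the bounded differences inequality, $I$ is plausible with probability $1-O(1/n)$. This settles the case $\theta=0$. Otherwise put $\hat\theta=\theta/\|\theta\|$ and
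$$v=\sum_{j\in I':\,y'_j\ge T}x'_j=\beta\hat\theta+v_\perp,\qquad v_\perp\perp\theta.$$
The following also hold with probability $1-O(1/n)$.

- (a) All points indexed by $I$ or $I'$ have $|\langle\hat\theta,x\rangle|\le\xi$.
- (b) The numbers of labels in $[T,T+\xi]$ indexed by $I^c$ and by $(I')^c$ differ by at most $2t$.
- (c) $cn/\sqrt d\le\beta\le n\xi\le t$.
- (d) $\|v_\perp\|\le t$, and $|\langle v_\perp,z\rangle|\le t\|z\|/\sqrt d$ for $z\in\{\Sigma_{I^c},x_1,\dots,x_n\}$.

Here (b) compares two binomial variables with the same law. For (c), a target point has $\langle\hat\theta,x\rangle\ge c/\sqrt d$ with constant probability. For (d), condition on the first sample, on $I,I'$ and on the labels $y'_j$. Then $v_\perp$ is a sum of independent, uniformly directed vectors in $\theta^\perp$ of length at most 1.

On these events, suppose a plausible $L$ contains a label at distance $r>6\xi$ from $T$. All its labels then lie on one side of $T$, at distance at least $2r/3$. By (a), $L\subseteq I^c$. Consequently
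$$|I^c\setminus L|\le2t,\qquad\|\Sigma_{I^c}\|\le3t,\qquad|\langle\hat\theta,\Sigma_L\rangle|\ge nr/4.$$
At most $2t$ labels indexed by $I^c$ lie in $[T,T+\xi]$. By (a) and (b), $v$ is therefore the sum for that interval minus at most $4t$ individual points $x'_j$. Plausibility gives
$$|\langle v,\Sigma_L\rangle|\le(\|v\|+8t)\,t/\sqrt d\le10t^2/\sqrt d.$$
Writing $\Sigma_L=\Sigma_{I^c}-\sum_{I^c\setminus L}x_i$ and using (d) gives $|\langle v_\perp,\Sigma_L\rangle|\le5t^2/\sqrt d$.

Thus $\beta nr/4\le15t^2/\sqrt d$, and (c) yields $r\le C\log n/n$. Also $6\xi\le C\log n/n$, and the exceptional events contribute $O(1/n)$ to the error. $\square$

For $N=\lfloor n^{2-\eta}\rfloor$ with fixed $\eta\in(0,1)$, and $d=N^6$, the ratio $\mathcal E_{\rm two}(N,2)/(\mathcal E_{\rm all}(n,2)+1/n)$ therefore tends to infinity. Taking $\delta=1/n$ shows that no exponent below 2 is possible in Theorem 6(i) at $B=2$.

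## VII. Conclusion and Future Work

For noiseless estimation of a target mean, the value of choosing weights jointly with the predictor depends on whether the target makes up more than half of the source. When it does, the saving in samples can be exponential, even for the Gaussian kernel used in [1]. When it need not, the saving over signed KMM is at most quadratic, up to logarithms and a factor $B$, for every bounded kernel and every target. This exponent is attained at $B=2$.

We have not determined the best exponent over all kernels for a fixed $B>2$. Theorem 6 bounds it by 2, and Theorem 2(iii) suggests that it may be 1. It also remains to determine how the threshold changes with small label noise, and which of these comparisons survive when the two-step weights must be nonnegative and capped.
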